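\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.7in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lev}{L\'{e}vy }

\title[Threshold Strategies under a Trailing Boundary]{Threshold Strategies under a Trailing Absorbing Boundary: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Oryu studied the stopping of a spectrally negative \lev process $X$ that is absorbed once it falls more than $b$ below its running maximum $S$. We give a short derivation of their scale function formulas for the value of a threshold strategy, under their hypothesis that $X$ has a Gaussian part or an atomless \lev measure. Thresholds and payoffs need only be Borel, provided the expectations exist, and two omitted terms are restored. The derivation stops the exponential martingale and observes that a continuous function changes sign at the threshold. It uses no excursion measure, no change of measure and no exit identity.

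Their further claim, that the optimal value at $X_0=S_0$ is a pointwise maximum, is false, even in their own banking example. A derivative term is missing. We prove the corrected formula when $X$ has a Gaussian part, the value is finite and the function being maximized is jointly continuous.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; drawdown; exponential martingale; spectrally negative \lev processes; scale functions.\\
Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60G51.}

\section{Introduction}

Stopping rules that depend on the running maximum have a long history. For diffusions, Lehoczky \cite{Leh} computed the law of the process at such a time, Az\'ema and Yor \cite{AY} used these times to solve the Skorokhod problem, and Peskir \cite{Pes} characterized optimal ones by a differential equation. For spectrally negative \lev processes the corresponding laws are written with scale functions; see Pistorius \cite{Pis}.

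Egami and Oryu \cite{EO} apply these laws to a process $X$ that is absorbed when the drawdown $Y=S-X$ exceeds $b$, as a model of a bank with a fixed leverage ratio. Their main result is an explicit solution among \emph{threshold strategies}, which stop when $Y$ first exceeds $l(S)$. It has three parts: an integral formula for $X_0=S_0$ \cite[Proposition 3.1]{EO}, a reduction of its supremum to a pointwise maximum \cite[Proposition 3.2]{EO}, and a formula for $S_0>X_0$ \cite[(3.9)]{EO}.

We know of two routes to the integral formula. The first is It\^o's excursion theory, used in \cite{EO,Pis} and by Wang et al.\ \cite{WCL}. Its shortest form, and the work closest to ours, is that of Li et al.\ \cite{LVZ}. They apply the exponential and compensation formulas to the point process of excursions, and then identify the excursion measure from the exit, resolvent and creeping identities for a fixed interval. The second route, taken by Landriault et al.\ \cite{LLZ} and Avram et al.\ \cite{ALL}, squeezes the drawdown time between exit times of fixed intervals. It too takes the exit identities as input, and it requires $m-l(m)$ to be nondecreasing.

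Our proof needs neither the point process nor those identities. We stop the exponential martingale and invert a Laplace transform at each level of $S$. This produces a continuous function which is an occupation density on one side of the threshold and is nonpositive on the other. It therefore vanishes at the threshold, and this determines the law. The same lemma treats $X_0=S_0$ and $S_0>X_0$. Under Assumption \ref{A}, which is that of \cite{EO}, we obtain the first and third parts for every Borel threshold (Propositions \ref{P1} and \ref{P3}), with the small repairs listed in Remark \ref{R1}. We do quote the smoothness of the scale function. Its usual proofs involve excursions, but the formulas cannot be stated without it.

The second part cannot be proved as printed, because it is false. Proposition \ref{P2} replaces it. Besides the Gaussian part assumed in \cite{EO}, that proposition assumes a finite value and joint continuity, where \cite{EO} asks for continuity in one variable. As in \cite[Section 3]{EO}, all suprema are over threshold strategies, and we make no claim about other stopping times.

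Several of our tools are borrowed. Martingale proofs for constant barriers were given by Kyprianou and Palmowski \cite{KP} and Nguyen-Ngoc and Yor \cite{NY}; see also Kella and Whitt \cite{KW}. Stopping at a passage time and differentiating in the level is familiar from \cite{AY} and Rogers \cite{Rog}. Solving Wald's identity by separating supports is an idea of Wiener--Hopf type, as in Kemperman \cite{Kem}. What we have not seen elsewhere is the sign argument, applied level by level.

Section \ref{sec:model} sets up the model and proves two lemmas. Section \ref{sec:sol} derives the formulas. Section \ref{sec:bank} gives two counterexamples to the printed pointwise formula, one of them the bank's problem.

\section{Mathematical Model}\label{sec:model}

Let $X$ be a \lev process with no positive jumps and non-monotone paths, in a filtration satisfying the usual conditions. Its Laplace exponent is
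\[
\psi(\theta)=\mu\theta+\frac{\sigma^2}{2}\theta^2+\int_{(-\infty,0)}\big(e^{\theta h}-1-\theta h\1_{\{h>-1\}}\big)\Pi(\diff h),\qquad\theta\ge0 .
\]
Fix $q\ge0$ and $b>0$, and let $\Phi(q)$ be the largest root of $\psi(\theta)=q$. The following holds throughout.

\begin{assump}\label{A}
Either $\sigma>0$ or $\Pi$ has no atoms.
\end{assump}

Under $\p^{x,s}$, where $x\le s$, we have $X_0=x$. Put $S_t=s\vee\sup_{u\le t}X_u$ and $Y=S-X$. The process $S$ is continuous, and it is constant on every interval on which $Y>0$. The absorption time $\zeta=\inf\{t\ge0:Y_t>b\}$ has finite mean. Indeed, for some $t_0$ each of the independent increments $X_{(n+1)t_0}-X_{nt_0}$ is below $-b$ with the same positive probability.

A \emph{threshold} is a Borel function $l:\R\to[0,b]$, and its strategy is
\[
\tau(l)=\inf\{t\ge0:Y_t>l(S_t)\}\le\zeta .
\]
Values above $b$ would add nothing, since $\tau(l)\wedge\zeta=\tau(l\wedge b)$. Let $f,g,k$ be Borel functions of $(x,s)$. Income is earned at rate $f$ until $\tau=\tau(l)$. Then the reward $g$ is received if $Y_\tau\le b$, and the penalty $k$ is paid otherwise. We assume that $\bar f(x,s)=\E^{x,s}\int_0^\infty e^{-qt}f(X_t,S_t)\diff t$ converges absolutely. By the strong Markov property the expected discounted payoff is $\bar f+J_l$, where
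\[
J_l(x,s)=\E^{x,s}\big[e^{-q\tau}G(X_\tau,S_\tau)\big],\qquad
G=g\1_{\{s-x\le b\}}-k\1_{\{s-x>b\}}-\bar f .
\]
We assume that these expectations exist in $[-\infty,\infty]$. The value function is
\[
\bar V=\bar f+V,\qquad V=\sup_lJ_l .
\]
Paying $g$ when $Y_\tau=b$ follows the computations in \cite[Sections 3 and 4]{EO}. Our proofs work for any Borel $G$, so they also cover the opposite convention. Identities linear in $G$ are proved for $G\ge0$ and then applied to $G^+$ and $G^-$.

\subsection{Note on threshold strategies}
Write $T_a=\inf\{t\ge0:X_t>a\}$ and $T_a^-=\inf\{t\ge0:X_t<a\}$. We use the compensation formula for the jumps of $X$ and three classical path properties; see \cite[Chapters 4 and 6--8]{Kyp}. When $X_0=x$, almost surely:
\begin{itemize}
\item $T_x=0$;
\item $T_x^-=0$ if $X$ has unbounded variation, and $T_x^->0$ otherwise;
\item if $\sigma=0$ and $a<x$, then $X_{T_a^-}\ne a$ on $\{T_a^-<\infty\}$ (no downward creeping).
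\end{itemize}
For $\tau=\tau(l)$, define a finite measure $U$ and a function $L_m$ by
\begin{align*}
U(\diff y,\diff m)&=\E^{x,s}\int_0^\tau e^{-qt}\1_{\{Y_t\in\diff y,\,S_t\in\diff m\}}\diff t,\\
L_m(y,z)&=\int_{(-\infty,\,y-z)}G(m-y+h,m)\,\Pi(\diff h).
\end{align*}
Clearly $U$ is carried by $\{y\le l(m)\}$.

\begin{lemma}\label{L1}
Suppose that $s-x\le l(s)$.
\begin{itemize}
\item[(i)] $Y_\tau\ge\inf l$, and $Y_\tau\ge l(S_\tau)$ unless $Y_\tau=0$.
\item[(ii)] $\E^{x,s}[e^{-q\tau}G(X_\tau,S_\tau);\,Y_\tau>l(S_\tau)]=\iint L_m(y,l(m))\,U(\diff y,\diff m)$.
\item[(iii)] If $\sigma=0$, the event $\{\tau>0,\ Y_\tau=l(S_\tau)>0\}$ is null.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This follows from right-continuity, since $S$ is constant just after $\tau$ when $Y_\tau>0$.

(ii) If $Y_{\tau-}>0$, then $S$ is constant just before $\tau$. So $Y_{\tau-}\le l(S_\tau)$ in all cases. Thus $Y_\tau>l(S_\tau)$ exactly when $X$ has a jump at some $t\le\tau$ with $Y_{t-}-\Delta X_t>l(S_t)$, and then $t=\tau$. Apply the compensation formula.

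(iii) Since $\Pi$ has no atoms, the compensation formula shows that no jump lands on $\{Y=l(S)\}$. On the event in question, $X$ is therefore continuous at $\tau$ and $S$ is constant near $\tau$. As $X$ is constant on no interval, there is a rational $t<\tau$ after which $X$ creeps downward over the level $S_t-l(S_t)<X_t$. By the Markov property at $t$, this has probability zero.
\end{proof}

\subsection{Scale functions}
A hat denotes the Laplace transform on $[0,\infty)$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is nonnegative, continuous and strictly increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:W}
\widehat W(\theta)=\frac1{\psi(\theta)-q},\qquad\theta>\Phi(q).
\end{equation}
Under Assumption \ref{A} it is $C^1$ on $(0,\infty)$, and it is $C^2$ there if $\sigma>0$. Moreover $W(0)=0$ exactly when $X$ has unbounded variation, and $\epsilon/W(\epsilon)\to\sigma^2/2$ as $\epsilon\downarrow0$. See \cite{CKS,KKR}. We put
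\[
\kappa(z)=W'(z)/W(z),\qquad z>0 .
\]
The next lemma is the main step.

\begin{lemma}\label{L2}
Let $z>0$, and let $A$ and $B$ be finite measures on $[0,z]$ and $[z,\infty)$ respectively. Suppose that, for all integers $\theta>\Phi(q)$,
\[
\widehat A(\theta)=\frac{\widehat B(\theta)}{\psi(\theta)-q}+a+\widehat r(\theta),
\]
where $a$ is a constant, $r$ is continuous near $z$, and $\widehat r(\theta)$ converges absolutely. Then
\[
r(z)=0\qquad\text{and}\qquad A(\diff y)=a\delta_0(\diff y)+\1_{(0,z)}(y)\,r(y)\diff y .
\]
If $r'(z)$ exists, then $B(\{z\})=-\frac{\sigma^2}2r'(z)$.
\end{lemma}

\begin{proof}
The function $w(y)=\int W(y-u)B(\diff u)$ is nonnegative and right-continuous. By \eqref{eq:W} and uniqueness of Laplace transforms,
\begin{equation}\label{eq:inv}
A(\diff y)=a\delta_0(\diff y)+\big(r(y)+w(y)\big)\diff y .
\end{equation}
To the left of $z$ we have $w=0$, so $r$ is the density of $A$ and $r\ge0$. To the right of $z$ we have $A=0$, so $r=-w\le0$. These relations hold almost everywhere, hence everywhere near $z$, and so $r(z)=0$. Finally, for small $\epsilon>0$,
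\[
W(\epsilon)B(\{z\})\le w(z+\epsilon)=-r(z+\epsilon)\le W(\epsilon)B([z,z+\epsilon]).
\]
Divide by $W(\epsilon)$ and let $\epsilon\downarrow0$.
\end{proof}

\section{Explicit Solution}\label{sec:sol}

Fix a threshold $l$, write $\tau=\tau(l)$, and set
\[
H(\diff y,\diff m)=\E^{x,s}[e^{-q\tau};\,Y_\tau\in\diff y,\,S_\tau\in\diff m],\qquad
p(m)=\E^{x,s}[e^{-qT_m};\,T_m<\tau].
\]
The function $p$ is nonincreasing and right-continuous on $[s,\infty)$. For $\theta\ge0$, independence of increments makes
\[
e^{-qt+\theta X_t}-(\psi(\theta)-q)\int_0^te^{-qu+\theta X_u}\diff u
\]
a martingale. Let $m\ge s$. Up to time $\tau\wedge T_m$ this martingale is bounded by a multiple of $1+\zeta$, so we may stop it there. Since $X_{T_m}=m$ and $\{t\le T_m\}=\{S_t\le m\}$, we get
\begin{equation}\label{eq:wald}
(\psi(\theta)-q)\iint_{u\le m}e^{\theta(u-y)}U(\diff y,\diff u)
=\iint_{u\le m}e^{\theta(u-y)}H(\diff y,\diff u)+e^{\theta m}p(m)-e^{\theta x}.
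\end{equation}
We shall differentiate \eqref{eq:wald} in $m$ when $x=s$, and evaluate it at $m=s$ when $x<s$.

\subsection{When $X_0=S_0$}
Here $S_t>s$ for all $t>0$, because $T_s=0$. On $(s,\infty)$, let $\nu$ be the sum of Lebesgue measure, $-\diff p$, and the $m$-marginals of $U$ and $H$. Write
\[
U=U_m(\diff y)\nu(\diff m),\quad H=H_m(\diff y)\nu(\diff m),\quad
p(m)\diff m=\alpha_m\nu(\diff m),\quad-\diff p(m)=\beta_m\nu(\diff m).
\]
Take the Stieltjes measure in $m$ of each side of \eqref{eq:wald} and divide by $e^{\theta m}$. For $\nu$-almost every $m$ and all integers $\theta>\Phi(q)$, this gives
\begin{equation}\label{eq:level}
\widehat U_m(\theta)=\frac{\widehat H_m(\theta)+\alpha_m\theta-\beta_m}{\psi(\theta)-q}.
\end{equation}

Suppose first that $\inf l>0$, so that $p(s)=1$. Put $z=l(m)$. Then $U_m$ is carried by $[0,z]$, and $H_m$ is carried by $[z,\infty)$ by Lemma \ref{L1}(i). Since $\theta\widehat W(\theta)=W(0)+\widehat{W'}(\theta)$, Lemma \ref{L2} applies with
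\[
a=\alpha_mW(0),\qquad r=\alpha_mW'-\beta_mW .
\]
The conclusion $r(z)=0$ reads $\beta_m=\alpha_m\kappa(z)$, that is, $-\diff p(m)=\kappa(l(m))p(m)\diff m$. Hence
\begin{equation}\label{eq:p}
p(m)=e^{-\Lambda(m)},\qquad\text{where }\ \Lambda(m)=\int_s^m\kappa(l(u))\diff u .
\end{equation}
The other two conclusions read
\begin{align}
U_m(\diff y)&=\alpha_m\Big(W(0)\delta_0(\diff y)+\1_{(0,z)}(y)\big(W'(y)-\kappa(z)W(y)\big)\diff y\Big),\label{eq:U}\\
H_m(\{z\})&=\alpha_m\frac{\sigma^2}2\big(\kappa(z)W'(z)-W''(z)\big).\label{eq:H}
\end{align}
Terms with the factor $\sigma^2$ are read as zero when $\sigma=0$. In that case \eqref{eq:H} is Lemma \ref{L1}(iii). Adding the payoff on $\{Y_\tau=l(S_\tau)\}$ to that in Lemma \ref{L1}(ii), we obtain
\begin{equation}\label{eq:pF}
\E^{s,s}[e^{-q\tau}G(X_\tau,S_\tau);\,Y_\tau>0]=\int_s^\infty p(m)F_m(l(m))\diff m,
\end{equation}
where
\begin{align}\label{eq:F}
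F_m(z)&=\frac{\sigma^2}2\big(\kappa(z)W'(z)-W''(z)\big)G(m-z,m)\\
&\quad+W(0)L_m(0,z)+\int_0^z\big(W'(y)-\kappa(z)W(y)\big)L_m(y,z)\diff y.\nonumber
\end{align}
As $Y_\tau\ge\inf l>0$, equations \eqref{eq:p} and \eqref{eq:pF} are the integral formula.

A threshold with $\inf l=0$ may also stop on the diagonal $\{Y=0\}$, and we now account for this. For constant thresholds, \eqref{eq:p} shows that $\kappa$ is nonincreasing. It is positive because $W$ is strictly increasing. Put
\[
\kappa(0)=\kappa(0+)\le\infty,\qquad F_m(0)=W(0)L_m(0,0),\qquad m^*=\sup\{m\ge s:\Lambda(m)<\infty\},
\]
with the convention $0\cdot\infty=0$. Since $\tau(l\vee\epsilon)\downarrow\tau$ as $\epsilon\downarrow0$, monotone convergence in \eqref{eq:p} gives
\[
p(m)\le e^{-\Lambda(m)}\le\E^{s,s}[e^{-qT_m};\,T_m\le\tau]\le p(m-),\qquad m>s.
\]
By right-continuity, $p=e^{-\Lambda}\1_{[s,m^*)}$.

Next, in \eqref{eq:level}, remove the atom of $H_m$ at $0$ and replace $\beta_m$ by $\beta_m'=\beta_m-H_m(\{0\})$. Where $l(m)>0$, the argument above gives $\beta'_m=\alpha_m\kappa(l(m))$, \eqref{eq:U} and \eqref{eq:H}. Where $l(m)=0$, the inversion \eqref{eq:inv} gives $U_m=\alpha_mW(0)\delta_0$ and
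\[
0\le\beta'_m-\alpha_m\kappa(y)=w(y)/W(y)\le H_m((0,y])\longrightarrow0\qquad(y\downarrow0),
\]
so again $\beta'_m=\alpha_m\kappa(l(m))$. Thus \eqref{eq:pF} remains true. Also, since $p(s)=\p^{s,s}(\tau>0)$,
\[
H(\{0\}\times[s,m])=1-p(m)-\int_s^m\kappa(l(u))p(u)\diff u=e^{-\Lambda(m^*)}\1_{\{m\ge m^*\}} .
\]
This completes the proof of the first result.

\begin{proposition}\label{P1}
Under Assumption \ref{A}, every threshold $l$ satisfies
\begin{equation}\label{eq:main}
J_l(s,s)=\int_s^{m^*}\exp\left(-\int_s^m\frac{W'(l(u))}{W(l(u))}\diff u\right)F_m(l(m))\diff m+e^{-\Lambda(m^*)}G(m^*,m^*),
\end{equation}
and $V(s,s)$ is the supremum of the right side over $l$. The last term is absent when $m^*=\infty$, which is the case whenever $l$ is locally bounded away from zero.
\end{proposition}

\begin{remark}\label{R1}
Splitting the integral $L_m(y,z)$ at $h=y-b$ gives the reward and penalty terms of \cite[(3.4)]{EO}. Proposition \ref{P1} is then \cite[Proposition 3.1]{EO} with three repairs. First, the ratio in the exponent is printed there upside down, although it is correct in \cite[(3.3)]{EO}. Second, the term $W(0)L_m(0,z)$ is omitted there. It matters only for bounded variation, and it agrees with \cite{LVZ,WCL}. Third, the last term of \eqref{eq:main} is needed for strategies that stop on the diagonal.
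\end{remark}

We turn to the supremum. Let $\sigma>0$. Then $W(0)=0$ and $\kappa(0)=\infty$, so $1/\kappa$ is continuous on $[0,b]$ and vanishes only at $0$. Write $v(s)=V(s,s)$ and
\[
R(m,z)=\frac{F_m(z)W(z)}{W'(z)}\quad(0<z\le b),\qquad R(m,0)=G(m,m).
\]
The claim of \cite[Proposition 3.2]{EO} is that $v(s)=\max_zR(s,z)$. It should read as follows.

\begin{proposition}\label{P2}
Suppose that $\sigma>0$, that $R$ is finite and continuous on $\R\times[0,b]$, and that $v$ is finite. Then $v$ is differentiable almost everywhere, and wherever it is differentiable,
\begin{equation}\label{eq:hjb}
v(s)=\max_{z\in[0,b]}\left\{R(s,z)+\frac{v'(s)}{\kappa(z)}\right\}.
\end{equation}
If a threshold $l^*$ attains $v(s)$, then $l^*(m)$ attains the maximum at level $m$ for almost every $m\in[s,m^*)$.
\end{proposition}

\begin{remark}
(i) The proof in \cite{EO} replaces $v(s+\epsilon)$ by $v(s)$ in a quotient whose denominator has order $\epsilon$, and so loses $v'(s)$. A first-order term of this kind does appear in the same authors' later work on diffusions \cite[Remark 3.2]{EO2}.

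(ii) Under the hypotheses above, the printed formula holds where $v'(s)=0$. In particular it holds everywhere if $G$ depends only on $s-x$, for then $v$ is constant. It fails wherever $v'(s)\neq0$ and $v(s)>G(s,s)$. Indeed, once $\max_z\{R(s,z)+c/\kappa(z)\}$ exceeds $G(s,s)$, its maximizers are positive, so it is strictly increasing in $c$.

(iii) Continuity in $z$ alone is not enough for either formula. For Brownian motion with $G(x,m)=\1_{\mathbb Q}(m)$, stopping at a rational level just above $s$ shows that $v\equiv1$. Yet $R(s,\cdot)\equiv0$ for irrational $s$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{P2}]
We use the standard dynamic programming argument of deterministic control. If $t>s$ and $\Lambda(t)<\infty$, then \eqref{eq:main} gives
\begin{equation}\label{eq:dp}
J_l(s,s)=\int_s^te^{-\Lambda(m)}F_m(l(m))\diff m+e^{-\Lambda(t)}J_l(t,t),
\end{equation}
and $J_l(t,t)$ depends only on the values of $l$ on $(t,\infty)$. Take $l=z>0$ on $[s,t]$ and optimize beyond $t$. It follows that
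\[
t\longmapsto e^{-\kappa(z)t}v(t)+\int_0^te^{-\kappa(z)m}F_m(z)\diff m
\]
is nonincreasing. So $v$ is differentiable almost everywhere, and $v'(s)-\kappa(z)v(s)+F_s(z)\le0$ wherever $v'(s)$ exists. With continuity at $z=0$, this is the inequality ``$\ge$'' in \eqref{eq:hjb}.

Suppose that the inequality is strict at $s$. Put $t=s+\epsilon$ and
\[
\varphi(m)=v(s)-\delta\epsilon+(v'(s)+2\delta)(m-s).
\]
If $\delta>0$ and then $\epsilon>0$ are small enough, we have $\varphi(t)\ge v(t)$, and $\varphi(m)\ge R(m,z)+\varphi'(m)/\kappa(z)$ on $[s,t]\times[0,b]$. Let $l$ be any threshold and let $u=t\wedge m^*$. Almost everywhere on $[s,u)$ we have $l>0$, and therefore $e^{-\Lambda}F_m(l(m))\le-(e^{-\Lambda}\varphi)'$. Hence
\[
\int_s^ue^{-\Lambda(m)}F_m(l(m))\diff m\le\varphi(s)-e^{-\Lambda(u)}\varphi(u).
\]
The rest of $J_l(s,s)$ equals $e^{-\Lambda(u)}J_l(t,t)$ if $t<m^*$, and $e^{-\Lambda(u)}R(u,0)$ otherwise. In both cases it is at most $e^{-\Lambda(u)}\varphi(u)$. Thus $v(s)\le\varphi(s)=v(s)-\delta\epsilon$, a contradiction.

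Finally, let $l^*$ attain $v(s)$. Then $J_{l^*}(t,t)=v(t)$ for $s<t<m^*$, since otherwise \eqref{eq:dp} would let us improve $l^*$ beyond $t$. Differentiating \eqref{eq:dp} in $t$ gives $F_t(l^*(t))-\kappa(l^*(t))v(t)+v'(t)=0$ for almost every such $t$.
\end{proof}

\subsection{When $S_0>X_0$}
Put $y_0=s-x>0$ and $z=l(s)$, and suppose first that $z>y_0$. Until $T_s$ the strategy $l$ agrees with the constant threshold $z$, so we apply \eqref{eq:wald} to that threshold at $m=s$. With $A=U(\,\cdot\times\{s\})$, $B=H(\,\cdot\times\{s\})$ and $c=p(s)$, it reads
\[
\widehat A(\theta)=\frac{\widehat B(\theta)+c-e^{-\theta y_0}}{\psi(\theta)-q}.
\]
Lemma \ref{L2} applies with $a=0$ and $r(y)=cW(y)-W(y-y_0)$. It determines $A$ and $B(\{z\})$, and $r(z)=0$ gives
\[
c=\frac{W(z-y_0)}{W(z)} .
\]
Lemma \ref{L1}(ii), applied to $G\1_{\{m=s\}}$, and the strong Markov property at $T_s$ now yield $J_l(x,s)=\Gamma(z,J_l(s,s))$, where
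\begin{align}\label{eq:Gamma}
\Gamma(z,K)&=cK+\frac{\sigma^2}2\big(W'(z-y_0)-cW'(z)\big)G(s-z,s)\\
&\quad+\int_0^z\big(cW(y)-W(y-y_0)\big)L_s(y,z)\diff y.\nonumber
\end{align}
If $z=y_0$ and $X$ has bounded variation, then $\tau>0$, so $B(\{z\})=0$ by Lemma \ref{L1}(iii). The inversion \eqref{eq:inv} then gives $r(z+)=0$, and \eqref{eq:Gamma} still holds. If $z=y_0$ and $X$ has unbounded variation, or if $z<y_0$, then $\tau=0$ and we set $\Gamma(z,K)=G(x,s)$.

By \eqref{eq:main}, changing $l$ at the single point $s$ does not change $J_l(s,s)$. As $\Gamma$ is continuous and nondecreasing in $K$, its two arguments can be optimized separately. We arrive at the last result.

\begin{proposition}\label{P3}
Under Assumption \ref{A}, $J_l(x,s)=\Gamma(l(s),J_l(s,s))$ for every threshold $l$ and all $x<s$. If $V(s,s)$ is finite, then
\[
\bar V(x,s)=\bar f(x,s)+\sup_{z\in[0,b]}\Gamma(z,V(s,s)),
\]
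and $z=l^*(s)$ attains the supremum whenever $l^*$ is an optimal threshold at $(x,s)$.
\end{proposition}

For such an $l^*$, the case $l^*(s)>s-x$ is \cite[(3.9a)]{EO}. The case $l^*(s)<s-x$ gives the values $g$ and $-k$ in \cite[(3.9b), (3.9c)]{EO}. However, $l^*(s)$ cannot in general be found by maximizing $R(s,\cdot)$.

\section{The Bank's Optimization Revisited}\label{sec:bank}

Let $X$ be a Brownian motion with drift and let $q>0$. With $\gamma=\sqrt{\mu^2+2q\sigma^2}/\sigma^2$, the scale function is $W(z)=\frac{2}{\sigma^2\gamma}e^{-\mu z/\sigma^2}\sinh\gamma z$. Hence
\[
\kappa(z)=\gamma\coth\gamma z-\frac\mu{\sigma^2},\qquad
F_m(z)=n(z)G(m-z,m),\qquad n(z)=\frac{\gamma e^{-\mu z/\sigma^2}}{\sinh\gamma z}.
\]
In both examples below $R$ is continuous on $\R\times[0,b]$.

\subsection{A reward on the maximum}
Take $\mu=0$, $\sigma^2=2$, $q=1$, $f=k=0$ and $g(x,s)=e^s$. Then $R(s,z)=e^s/\cosh z$, so the printed formula gives $v(s)=e^s$. But by \eqref{eq:main} the constant threshold $z\in(0,b]$ earns
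\[
\int_s^\infty e^{-(m-s)\coth z}\frac{e^m}{\sinh z}\diff m=e^{s+z}.
\]
No threshold earns more than $e^{s+b}$, because $S_\tau\le X_\tau+b$ and $e^{-t+X_t}$ is a positive martingale. So $v(s)=e^{s+b}$. This agrees with \eqref{eq:hjb}, since $1+e^b\sinh z\le e^b\cosh z$ on $[0,b]$, with equality at $z=b$.

\subsection{The bank}
The data of \cite[Section 4.1]{EO} are $\mu=0.05$, $\sigma=0.1$, $q=0.1$, $b=1$, $f=e^{x/2}$, $g=e^x$ and $k=0$. For $s-x\le1$ they give
\[
G(x,s)=e^x-Ce^{x/2},\qquad C=\frac1{q-\psi(1/2)} .
\]
At $s_0=2\log C\approx5.2141$ we have $R(s_0,0)=0$ and $R(s_0,z)<0$ for $z>0$. The printed formula therefore gives $v(s_0)=0$ and tells the bank to stop at once.

Consider instead the constant threshold $1/2$, for which $\kappa_0:=\kappa(1/2)=\sqrt{45}\coth(\sqrt{45}/2)-5$ lies in $(1,2)$. By \eqref{eq:main} it earns
\[
n(1/2)\,e^{s_0}\left(\frac{e^{-1/2}}{\kappa_0-1}-\frac{e^{-1/4}}{\kappa_0-1/2}\right).
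\]
This is positive, because $(\kappa_0-\frac12)/(\kappa_0-1)>\frac32>e^{1/4}$. At $s_0$ the bank does strictly better by continuing.

\begin{thebibliography}{99}

\bibitem{ALL} F. Avram, B. Li and S. Li. General drawdown of general tax model in a time-homogeneous Markov framework. arXiv:1810.02079.

\bibitem{AY} J. Az\'ema and M. Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, 90--115. Springer, 1979.

\bibitem{CKS} T. Chan, A. E. Kyprianou and M. Savov. Smoothness of scale functions for spectrally negative \lev processes. \emph{Probab. Theory Related Fields}, 150:691--708, 2011.

\bibitem{EO} M. Egami and T. Oryu. Optimal stopping when the absorbing boundary is following after. arXiv:1308.0509, version of August 18, 2014.

\bibitem{EO2} M. Egami and T. Oryu. Explicit solutions for optimal stopping of maximum process with absorbing boundary that varies with it. arXiv:1509.08203.

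\bibitem{KW} O. Kella and W. Whitt. Useful martingales for stochastic storage processes with \lev input. \emph{J. Appl. Probab.}, 29:396--403, 1992.

\bibitem{Kem} J. H. B. Kemperman. A Wiener--Hopf type method for a general random walk with a two-sided boundary. \emph{Ann. Math. Statist.}, 34:1168--1193, 1963.

\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero. The theory of scale functions for spectrally negative \lev processes. In \emph{L\'evy Matters II}, 97--186. Springer, 2012.

\bibitem{Kyp} A. E. Kyprianou. \emph{Fluctuations of \lev Processes with Applications}. Second edition, Springer, 2014.

\bibitem{KP} A. E. Kyprianou and Z. Palmowski. A martingale review of some fluctuation theory for spectrally negative \lev processes. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, 16--29. Springer, 2005.

\bibitem{LLZ} D. Landriault, B. Li and H. Zhang. A unified approach for drawdown (drawup) of time-homogeneous Markov processes. \emph{J. Appl. Probab.}, 54:603--626, 2017.

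\bibitem{Leh} J. P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.}, 5:601--607, 1977.

\bibitem{LVZ} B. Li, N. L. Vu and X. Zhou. Exit problems for general draw-down times of spectrally negative \lev processes. arXiv:1702.07259.

\bibitem{NY} L. Nguyen-Ngoc and M. Yor. Some martingales associated to reflected \lev processes. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, 42--69. Springer, 2005.

\bibitem{Pes} G. Peskir. Optimal stopping of the maximum process: the maximality principle. \emph{Ann. Probab.}, 26:1614--1640, 1998.

\bibitem{Pis} M. R. Pistorius. An excursion-theoretical approach to some boundary crossing problems and the Skorokhod embedding for reflected \lev processes. In \emph{S\'eminaire de Probabilit\'es XL}, 287--307. Springer, 2007.

\bibitem{Rog} L. C. G. Rogers. The joint law of the maximum and terminal value of a martingale. \emph{Probab. Theory Related Fields}, 95:451--466, 1993.

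\bibitem{WCL} W. Wang, P. Chen and S. Li. Generalized expected discounted penalty function at general drawdown for \lev risk processes. arXiv:1906.01449.

\end{thebibliography}
\end{document}
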